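# Limits of Unbiased Risk Estimation for Spiked Covariance Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the risk of a covariance estimator can be estimated without bias, for real Gaussian data under the invariant quadratic (Haff) loss. On an open set of covariance matrices, a regular orthogonally invariant estimator has an unbiased risk estimator if and only if it vanishes on the null space of the sample covariance matrix and its corrected eigenvalues agree wherever two positive sample eigenvalues meet. Without this agreement the usual risk formula omits a term carried by the ties, which we compute exactly. We then take $p>n$ and require unbiasedness only on the spiked model of rank at most $r$, where $r\ge1$. There we construct an unbiased risk estimator for every estimator of finite risk that leaves out $8r+20$ observations. However, every unbiased risk estimator of a positive definite estimator has infinite variance. We find a critical moment exponent, below $17/16$, which is sharp for one spike and known noise.

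## 1. Introduction

Many improvements on the sample covariance matrix $S$ keep its eigenvectors and correct its eigenvalues. A classical way to choose the correction is to find an unbiased risk estimator (URE) and make it small (Haff, 1979, 1980; Stein, 1986). Chételat and Wells (2014) brought this method to the spiked model of Johnstone (2001), where $\Sigma=\Gamma+\sigma^2I$ with $\Gamma$ of low rank. They consider estimators $\hat\Gamma+\hat\sigma^2I$ under the Haff loss
$$L(\hat\Sigma,\Sigma)=\frac1p\operatorname{tr}\big[(\hat\Sigma\Sigma^{-1}-I)^2\big],$$
and obtain a noise estimator by minimizing the dominant part of a URE.

Their construction needs a sample size $n$ larger than the dimension $p$. They name the lack of a URE as the only obstacle to treating $p>n$, and suggest that a suitable one has simply not been found yet. The formula available for $p>n$ (Konno, 2009) covers estimators that vanish on the null space of $S$. A spiked estimator acts there as multiplication by $\hat\sigma^2$, so it is not covered.

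We ask when a URE exists at all. The answer depends on where unbiasedness is required.

Suppose first that it is required on an open set of covariance matrices, as is natural when the URE should guard against departures from spikedness. There are then two obstructions. When $p>n$, no positive definite estimator has a URE. For any $n$ and $p$, an orthogonally invariant estimator has none if its corrected eigenvalues stay bounded and apart as two sample eigenvalues merge. For regular orthogonally invariant estimators we obtain a necessary and sufficient condition.

The second obstruction comes with an exact risk identity, which contains a term supported on tied eigenvalues. Ties have probability zero, but the term does not vanish. It shows that Theorem 1 of Chételat and Wells (2014) needs a correction even when $n>p$.

Suppose next that $p>n$ and that unbiasedness is required only on the spiked model of rank at most $r$, with the noise, the spikes and their directions unknown. We construct an unbiased estimator of $\Sigma^{-1}$ from $4r+10$ observations, however large $p$ is. This gives a URE for every estimator of finite risk that holds out twice that many observations. We also show that no such construction can be well behaved. For a positive definite estimator, every URE has infinite moments beyond an explicit order $q^*<1+1/(p-n+15)$. This holds already with one spike and known noise, and in that model $q^*$ cannot be lowered.

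Risk formulas in terms of eigenvalues appear, under various regularity conditions, in Sheena (1995), Konno (2009) and Chételat and Wells (2014, 2015). The statistic $U_\psi$ below comes from this literature. The closest work on ties concerns mean matrices. Hansen (2017), completing an argument of Mukherjee et al. (2015), shows that Stein's formula remains valid for fixed-rank truncation because ties have codimension two. Discontinuities of codimension one do produce extra terms (Tibshirani, 2015). The Haff loss requires two integrations by parts, and we find that codimension two then matters. Our moment bound combines the Hölder argument of Barankin (1949) with a randomly oriented direction of vanishing variance, a device used by Eldan (2011) for inverse covariance estimation.

Section 2 derives the risk identity and Section 3 gives the obstructions. Section 4 treats the spiked model. Comments follow in Section 5, and the proofs are collected in Section 6.

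**Notation.** We write $\Theta=\Sigma^{-1}$, $m=\min(n,p)$, $M=\max(n,p)$, $a=M-m-1$ and $\partial_k=\partial/\partial l_k$. The Frobenius norm is $\|\cdot\|_F$, and $e_i(A)$ is the $i$th elementary symmetric function of the eigenvalues of $A$. Integrals over spheres and orthogonal groups use the uniform probability measure.

## 2. Construction

Let the rows $X_1,\dots,X_n$ of $X$ be independent $N_p(0,\Sigma)$ vectors, with $\Sigma>0$. Write
$$S=X'X/n=\sum_{k=1}^m l_ko_ko_k',\qquad l\in H=\{l_1>\dots>l_m>0\}.$$
Let $Q$ be the orthogonal projector onto the null space of $S$, so that $Q=0$ when $n\ge p$. An estimator is a measurable function of $X$ with values in the symmetric matrices. Its risk $R(\hat\Sigma,\Sigma)=E_\Sigma L(\hat\Sigma,\Sigma)$ is finite exactly when $E_\Sigma\|\hat\Sigma\|_F^2<\infty$.

**Definition 1.** A statistic $U$ is a URE for $\hat\Sigma$ on a family $\mathcal F$ if $E_\Sigma|U|<\infty$ and $E_\Sigma U=R(\hat\Sigma,\Sigma)$ for every $\Sigma\in\mathcal F$.

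By an orthogonally invariant estimator we mean one of the form
$$\hat\Sigma=\sum_{k=1}^m\psi_k(l)\,o_ko_k'+\psi_0(l)\,Q.\tag{2.1}$$
Spiked estimators have $\psi_k=\hat\gamma_k+\hat\sigma^2$ and $\psi_0=\hat\sigma^2$. For $\psi=(\psi_1,\dots,\psi_m)$, put
$$D\psi=\frac an\sum_k\frac{\psi_k}{l_k}+\frac2n\sum_k\partial_k\psi_k+\frac2n\sum_{j<k}\frac{\psi_j-\psi_k}{l_j-l_k},$$
$$\psi_k^*=\frac an\frac{\psi_k^2}{l_k}+\frac4n\psi_k\partial_k\psi_k+\frac2n\psi_k\sum_{j\ne k}\frac{\psi_k-\psi_j}{l_k-l_j},$$
with indices running from $1$ to $m$. The usual candidate for a URE is
$$U_\psi=1+\frac1pD(\psi^*-2\psi).$$
The statistic $F+G$ of Chételat and Wells (2014) is defined by expanding this expression.

We will need the behavior of $\psi$ at ties. Let $\bar H=\{l_1\ge\dots\ge l_m>0\}$, and call $W_k=\{l\in\bar H:l_k=l_{k+1}\}$ the $k$th wall.

**Definition 2.** The function $\psi$ is regular if it is $C^2$ on a neighborhood of $\bar H$ and, for every $\Sigma>0$,
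$$E_\Sigma\Big[|U_\psi|+\sum_k\Big(\frac{\psi_k^2}{l_k^2}+\frac{|\psi_k^*|}{l_k}\Big)\Big]<\infty .$$

For example, a polynomial $\psi$ is regular if $|n-p|\ge4$, or if all the ratios $\psi_k/l_k$ are bounded on $H$ (Lemma 3).

The density of $l$ is $w\Phi$, where
$$w(l)=\prod_kl_k^{a/2}\prod_{j<k}(l_j-l_k),\qquad 
\Phi(l)=C_{n,p}|\Theta|^{n/2}\int \exp\Big(-\frac n2\sum_{k\le m}l_k\,o_k'\Theta o_k\Big)dO\tag{2.2}$$
and $o_k$ is the $k$th column of $O$. This density vanishes linearly at a simple tie. Let $\nu_k$ be the measure on $W_k$ whose density with respect to $\prod_{j\ne k+1}dl_j$ is the continuous extension of $w\Phi/(l_k-l_{k+1})$. It depends on $\Sigma$.

**Theorem 1.** *Let $\hat\Sigma$ be of the form (2.1), with $\psi$ regular and $\psi_0=0$. For all $n$, $p$ and $\Sigma>0$,*
$$R(\hat\Sigma,\Sigma)=E_\Sigma U_\psi+\frac4{n^2p}\sum_{k=1}^{m-1}\int_{W_k}(\psi_k-\psi_{k+1})^2\,d\nu_k .\tag{2.3}$$

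The condition on $\psi_0$ is no restriction when $n\ge p$. The last term is nonnegative, so $U_\psi$ can only underestimate the risk on average. The next result gives the largest possible bias for a given relative size of the jumps.

**Proposition 1.** *For all $n$, $p$ and $\Sigma>0$,*
$$\sum_{k=1}^{m-1}\int_{W_k}l_k^2\,d\nu_k=\frac{m(m-1)(3M-m-1)}{24}-\frac{n^2}4E_\Sigma\sum_{j<k}l_jl_k(o_j'\Theta o_k)^2.\tag{2.4}$$
*Hence, in the setting of Theorem 1, if $|\psi_k-\psi_{k+1}|\le\delta l_k$ on each $W_k$, then*
$$0\le R(\hat\Sigma,\Sigma)-E_\Sigma U_\psi\le\delta^2\,\frac{m(m-1)(3M-m-1)}{6n^2p}.$$
*The upper bound is attained at $\Sigma=\sigma^2I$ by taking $\psi_k=l_k$ for odd $k$ and $\psi_k=(1+\delta)l_k$ for even $k$.*

When $p/n\to c\in(0,1)$, the bound tends to $\delta^2c(3-c)/6$. The bias can therefore be of the same order as the risk. At $\Sigma=\sigma^2I$, equation (2.4) is a Wishart counterpart of the volume formula of Breiding et al. (2018) for symmetric matrices with a repeated eigenvalue.

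For a spiked example, let $n>p$ and $1\le r<p$, and take
$$\hat\Sigma_r=\sum_{k\le r}l_ko_ko_k'+l_pI.\tag{2.5}$$
Here $\hat\gamma_k/l_k$, $\hat\sigma^2/l_k$ and all first derivatives are bounded, and all second derivatives vanish. So $\hat\Sigma_r$ meets the weak regularity conditions of Chételat and Wells (2014), and their Theorem 1 asserts that $U_\psi$ is unbiased. But $\psi_r-\psi_{r+1}=l_r$ on $W_r$, so by (2.3) it is biased at every $\Sigma$. At $\Sigma=\sigma^2I$, the shortfall averaged over $r$ is exactly $(3n-p-1)/(6n^2)$.

The extra term can be checked by hand. Let $p=2\le n$, $\Sigma=I$ and $\psi=(l_1,0)$. The variable $u=(l_1-l_2)/(l_1+l_2)$ is independent of $\operatorname{tr}S$ and has density $(n-1)u(1-u^2)^{(n-3)/2}$. Direct calculation gives
$$n^2D\psi^*=(n+1)(n+1+2/u),\qquad n^2E\operatorname{tr}\hat\Sigma^2=n(n+1)E(1+u)^2.$$
Since $Eu^2=2/(n+1)$ and $Eu^{-1}=nEu$, we get $E\operatorname{tr}\hat\Sigma^2-ED\psi^*=(n-1)/n^2$. This agrees with (2.3) and (2.4).

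## 3. Obstructions

One might hope to repair $U_\psi$ by adding an estimate of the missing term, or of the contribution of $\psi_0$. We now show that neither is possible. No smoothness is assumed.

Say that a measurable $\psi$ *jumps* if some point of some wall $W_k$ has a neighborhood on whose intersection with $H$ the function $\psi$ is bounded and $|\psi_k-\psi_{k+1}|$ is bounded away from zero.

**Theorem 2.** *Let $\mathcal F$ be a nonempty open set of positive definite matrices.*

*(i) If $p>n$ and an estimator $\hat\Sigma$, invariant or not, has a URE on $\mathcal F$, then $Q\hat\Sigma Q=0$ almost surely.*

*(ii) For any $n$ and $p$, an estimator of the form (2.1) for which $\psi$ jumps has no URE on $\mathcal F$.*

*(iii) Let $p>n$, and take two estimators of the form (2.1) with $\psi_0\ge0$ and finite risks on $\mathcal F$. If the difference of their risks has an unbiased estimator on $\mathcal F$, then their functions $\psi_0$ agree almost everywhere.*

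Part (i) excludes every positive definite estimator when $p>n$. Part (iii) shows that even an unbiased comparison of two noise estimators is impossible, and such a comparison is all that the variational method needs.

Part (ii) applies to the maximum likelihood estimator in probabilistic PCA (Tipping and Bishop, 1999) when $n\ge p$ and $1\le r\le p-2$. That estimator keeps $l_1,\dots,l_r$ and replaces the other eigenvalues by their mean, so it jumps at $W_r$.

A continuous $\psi$ jumps unless $\psi_k=\psi_{k+1}$ on each $W_k$. Theorems 1 and 2 therefore give a complete answer for regular estimators.

**Corollary 1.** *Let $\hat\Sigma$ be of the form (2.1) with $\psi$ regular. It has a URE on some nonempty open set if and only if $\psi_0Q=0$ almost surely and $\psi_k=\psi_{k+1}$ on $W_k$ for all $1\le k<m$. In that case $U_\psi$ is a URE on the set of all $\Sigma>0$.*

## 4. Application

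We now require unbiasedness only on the spiked model
$$\mathcal S_r=\{\Gamma+\sigma^2I:\ \sigma^2>0,\ \Gamma\ge0,\ \operatorname{rk}\Gamma\le r\},\qquad r\ge1 .$$
For $r\le p-2$ this set has empty interior, so Theorem 2 does not apply.

### 4.1. Example

**Theorem 3.** *Let $p\ge2r+3$.*

*(i) There is a function $\hat\Theta$ of $4r+10$ observations such that $E_\Sigma\hat\Theta=\Sigma^{-1}$ for every $\Sigma\in\mathcal S_r$. Its moments of order $1\le q<2p/(2p-1)$ are finite.*

*(ii) Let $n\ge8r+20$. Every estimator $\hat\Sigma$ that has finite risk on $\mathcal S_r$ and does not use the last $8r+20$ observations has a URE on $\mathcal S_r$. For $1\le q<2p/(2p-1)$, this URE has a finite $q$th moment wherever $E_\Sigma\|\hat\Sigma\|_F^{2q}<\infty$.*

Thus, under spikedness and with a few observations held out, a URE does exist for $p>n$. The moments guaranteed by the theorem barely exceed the first. We show next that this is unavoidable.

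### 4.2. Lower bound

For an interval $J\subset(0,\infty)$, consider the model with one spike and known noise,
$$\mathcal F_J=\{I+\gamma vv':\ \gamma\in J,\ |v|=1\}.$$
For $p>n\ge5$, define $q^*=q^*(n,p)$ by
$$1-\frac1{q^*}=\max_{5\le k\le n}\frac{k-4}{k(p-n+k)},\tag{4.1}$$
where $k$ is an integer.

**Theorem 4.** *Let $p>n$, let $J$ be a nonempty open interval, and let $\hat\Sigma$ be any estimator such that $Q\hat\Sigma Q\ne0$ with positive probability. If $n\le4$, then $\hat\Sigma$ has no URE on $\mathcal F_J$. If $n\ge5$, every URE $U$ on $\mathcal F_J$ satisfies*
$$E_\Sigma|U|^q=\infty\qquad\text{for all }q>q^*\text{ and all }\Sigma\ge I.$$

The interval may be arbitrarily short and may consist of very strong spikes. By rescaling, a URE on $\mathcal S_r$ for such an estimator has infinite moments of every order $q>q^*$ at every point of $\mathcal S_r$.

With $d=p-n$, we have
$$\frac{k(d+k)}{k-4}=d+8+(k-4)+\frac{4(d+4)}{k-4}\ge d+8+4\sqrt{d+4}>d+16.$$
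So $q^*<1+1/(d+15)\le17/16$, and the variance is always infinite. When $p/n\to c>1$, taking $k$ of order $\sqrt n$ shows that $q^*-1\sim1/(p-n)$. In that regime Theorem 3 achieves the best order of $q-1$. With one spike and known noise, the exponent (4.1) is exact.

**Proposition 2.** *Let $p>n\ge5$ and let $\alpha,\beta$ be real constants. The estimator $\alpha S+\beta I$ has a URE on $\mathcal F_{(0,\infty)}$ whose moments of every order $1\le q<q^*$ are finite throughout that family.*

## 5. Comments

The missing term in (2.3) arises in the second integration by parts. The functions $\psi_k^*$ can grow like $1/(l_k-l_{k+1})$ near a set of codimension two. As with the planar field $x/|x|^2$, the pointwise divergence is then integrable while the distributional divergence has a singular part.

The correction leaves much of the earlier work intact. For $n>p$, the jumps of a spiked estimator do not involve $\hat\sigma^2$, so the minimization over $\hat\sigma^2$ in Chételat and Wells (2014) is unaffected. The particular fixed-rank spike estimators in their Section 4 do not jump. The later formula of Chételat and Wells (2015, Theorem 1) assumes square integrability of the $\psi^*_k/l_k$, which excludes examples such as (2.5).

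Some questions remain. We have not decided the endpoint $q=q^*$, or the exact exponent when the noise is unknown. We do not know whether Theorem 3 holds without leaving observations out, and we have not optimized their number.

Finally, the impossibility results concern exact unbiasedness. They do not exclude risk estimates with small bias. They show that a risk estimate with finite variance for a positive definite estimator must be biased when $p>n$, even if the spiked model is correct.

## 6. Technical Results and Proofs

### 6.1. Proofs for Section 2

Under $\Sigma=I$, the vector $l$ has density proportional to $w(l)e^{-n\sum l_k/2}$ (Muirhead, 1982, Theorem 3.2.18, applied to $XX'$ if $p>n$). Moreover $S=O\operatorname{diag}(l,0)O'$ with $O$ uniform and independent of $l$. Multiplying by the likelihood ratio gives (2.2). It also shows that, given $l$, the density of $O$ is proportional to the integrand in (2.2).

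For a symmetric matrix $A$, let $\mathcal T_A$ be the second-order differential operator with constant coefficients, acting on functions of a symmetric matrix $Y$, for which
$$\mathcal T_Ae^{\operatorname{tr}ZY}=\operatorname{tr}[(AZ)^2]\,e^{\operatorname{tr}ZY}\qquad\text{for all symmetric }Z.$$

**Lemma 1.** *Let $\phi$ be a smooth orthogonally invariant function of a symmetric matrix, and write $\phi(l)$ for its value at $\operatorname{diag}(l,0)$. If $A=\sum_{k\le m}\psi_ko_ko_k'$, then at $Y=\sum_{k\le m}l_ko_ko_k'$ with $l\in H$,*
$$\mathcal T_A\phi=\sum_k\psi_k^2\partial_k^2\phi+\sum_{j<k}\psi_j\psi_k\frac{\partial_j\phi-\partial_k\phi}{l_j-l_k}.\tag{6.1}$$

**Proof.** In the basis $(o_k)$,
$$\operatorname{tr}[(AZ)^2]=\sum_k\psi_k^2Z_{kk}^2+\frac12\sum_{j<k}\psi_j\psi_k(2Z_{jk})^2.$$
So $\mathcal T_A$ is the same combination of second derivatives in the directions $o_ko_k'$ and $o_jo_k'+o_ko_j'$. A step $t$ in the first direction adds $t$ to $l_k$. A step $t$ in the second adds $t^2/(l_j-l_k)+O(t^4)$ to $l_j$ and subtracts it from $l_k$. This gives (6.1). ∎

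Write $\mathcal T_\psi\phi$ for the right side of (6.1). The function $\Phi$ is the restriction to $\operatorname{diag}(l,0)$ of a constant multiple of $Y\mapsto\int\exp(-\frac n2\operatorname{tr}O'\Theta OY)\,dO$. Differentiating under the integral and using Lemma 1, we obtain, when $\psi_0=0$,
$$E[o_k'\Theta o_k\mid l]=-\frac2n\frac{\partial_k\Phi}\Phi,\qquad 
E\big[\operatorname{tr}[(\hat\Sigma\Theta)^2]\mid l\big]=\frac4{n^2}\frac{\mathcal T_\psi\Phi}\Phi.\tag{6.2}$$
Comparing coefficients of $\psi_j\psi_k$ gives, for $j\ne k$,
$$E[(o_j'\Theta o_k)^2\mid l]=\frac2{n^2}\frac{\partial_j\Phi-\partial_k\Phi}{(l_j-l_k)\Phi}.\tag{6.3}$$
Also $|\partial_k\Phi|\le C\Phi$ and $\Phi\le Ce^{-l_1/C}$, for a constant $C$ depending on $n$, $p$ and $\Sigma$.

**Lemma 2.** *Let $V$ be a $C^1$ vector field on $\bar H$ such that $\operatorname{div}V$ and all the $V_k/l_k$ are integrable. If $V_{k+1}\ge V_k$ on $W_k$ for each $k$, then*
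$$\int_H\operatorname{div}V\,dl=\sum_{k=1}^{m-1}\int_{W_k}(V_{k+1}-V_k)\prod_{j\ne k+1}dl_j .$$

**Proof.** If $V$ has compact support in $\bar H$, integrate $\partial_kV_k$ over $l_{k+1}<l_k<l_{k-1}$, with $l_0=\infty$ and $l_{m+1}=0$, and sum over $k$.

In general, take a smooth, even, compactly supported $\zeta$ that is nonincreasing on $[0,\infty)$ and has $\zeta(0)=1$. Apply the first case to $\zeta_\epsilon V$, where $\zeta_\epsilon=\prod_k\zeta(\epsilon\log l_k)$. As $\epsilon\downarrow0$, we have $\zeta_\epsilon\uparrow1$ and $|\partial_k\zeta_\epsilon|\le C\epsilon/l_k$. Use dominated convergence on the left and monotone convergence on the right. ∎

**Proof of Theorem 1.** Since $\partial_k\log w=a/(2l_k)+\sum_{j\ne k}(l_k-l_j)^{-1}$, we have
$$wD\psi=\frac2n\sum_k\partial_k(w\psi_k),\qquad 
\frac2n\partial_k(w\psi_k^2)-w\psi_k^*=\frac{2w}n\sum_{j\ne k}\frac{\psi_k\psi_j}{l_k-l_j}.\tag{6.4}$$
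Define
$$V_k=w\Big\{\frac4{n^2}\psi_k^2\,\partial_k\Phi-\frac2n(\psi_k^*-2\psi_k)\Phi\Big\}.$$
This field is $C^1$ on $\bar H$, because $w$ cancels the denominators $l_k-l_j$. By (6.4) and then (6.2),
$$\operatorname{div}V=w\Big\{\frac4{n^2}\mathcal T_\psi\Phi+\frac4n\sum_k\psi_k\partial_k\Phi-\Phi D(\psi^*-2\psi)\Big\}=p\,w\Phi\,\big\{E[L\mid l]-U_\psi\big\}.$$

The function $(1+l_1^2)\,dP_\Sigma/dP_{2\Sigma}$ is bounded. Hence the expectation in Definition 2 stays finite when a factor $1+l_1^2$ is inserted. It follows that the risk is finite and that $\operatorname{div}V$ and the $V_k/l_k$ are integrable.

Put $w_k=w/(l_k-l_{k+1})$. On $W_k$, only the terms with denominator $l_k-l_{k+1}$ survive multiplication by $w$. There
$$w\psi_k^*=\frac2nw_k\psi_k(\psi_k-\psi_{k+1}),\qquad w\psi_{k+1}^*=\frac2nw_k\psi_{k+1}(\psi_k-\psi_{k+1}).$$
Thus $V_{k+1}-V_k=4n^{-2}(\psi_k-\psi_{k+1})^2w_k\Phi\ge0$ on $W_k$. Lemma 2 gives (2.3). ∎

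**Lemma 3.** *A polynomial $\psi$ is regular if $|n-p|\ge4$, or if all the $\psi_k/l_k$ are bounded on $H$.*

**Proof.** We can write $w\psi_k^*=\big(\prod_jl_j^{a/2}\big)\psi_k(P_1\psi_k/l_k+P_2)$ with polynomials $P_1,P_2$. Hence each of $w\psi_k^2/l_k^2$, $w|\psi_k^*|/l_k$, $|\partial_k(w\psi_k)|$ and $|\partial_k(w\psi_k^*)|$ is at most
$$C(1+l_1)^C\,(1+\psi_k^2/l_k^2)\prod_jl_j^{a/2}.$$
If the ratios are bounded, this is integrable against $\Phi$ because $a\ge-1$. If $|n-p|\ge4$, it is integrable because $a/2-2>-1$. The first identity in (6.4) then controls $U_\psi$. ∎

**Proof of Proposition 1.** Let $\Delta=\prod_{j<k}(l_j-l_k)$ and
$$V_k=-l_k^2\,(\partial_k\Delta)\,\Phi\prod_jl_j^{a/2}.$$
On $W_k$ we have $V_{k+1}-V_k=2l_k^2w_k\Phi$. The integrability conditions of Lemma 2 hold because $a\ge-1$.

Every monomial of $\Delta$ has exponents $0,\dots,m-1$ in some order. Therefore
$$\sum_kl_k\partial_k\Delta=\binom m2\Delta,\qquad\sum_kl_k^2\partial_k^2\Delta=\frac{m(m-1)(m-2)}3\Delta.$$
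With $u_k=\partial_k\log\Phi$, it follows that
$$-\frac{\operatorname{div}V}{w\Phi}=\frac{m(m-1)(m-2)}3+\Big(2+\frac a2\Big)\binom m2+\sum_{j<k}\frac{l_j^2u_j-l_k^2u_k}{l_j-l_k}.$$
The last sum equals
$$(m-1)\sum_kl_ku_k+\sum_{j<k}l_jl_k\frac{u_j-u_k}{l_j-l_k}.$$
By (6.2), $E\sum_kl_ku_k=-\frac n2E\operatorname{tr}\Theta S=-mM/2$. Using (6.3) for the second sum, Lemma 2 yields
$$2\sum_k\int l_k^2\,d\nu_k=\binom m2\Big\{M-2-\frac a2-\frac{2(m-2)}3\Big\}-\frac{n^2}2E\sum_{j<k}l_jl_k(o_j'\Theta o_k)^2.$$
The expression in braces is $(3M-m-1)/6$, which proves (2.4).

The remaining claims follow from Theorem 1 and Lemma 3, since the expectation in (2.4) is nonnegative and vanishes at $\Sigma=\sigma^2I$. ∎

### 6.2. Proofs for Section 3

**Lemma 4.** *Suppose $U$ is a URE for $\hat\Sigma$ on a neighborhood of $\Sigma_0$. Put $B=n(\hat\Sigma-\hat\Sigma\Sigma_0^{-1}\hat\Sigma)$ and $b=n^2p\{L(\hat\Sigma,\Sigma_0)-U\}/4$. For every smooth compactly supported function $\phi$ of a symmetric matrix,*
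$$E_{\Sigma_0}\big[(\mathcal T_{\hat\Sigma}\phi)(S)+\operatorname{tr}(B\nabla\phi(S))+b\,\phi(S)\big]=0.\tag{6.5}$$

**Proof.** For small symmetric $Z$, take $\Theta=\Sigma_0^{-1}-2Z/n$. The likelihood ratio with respect to $\Sigma_0$ is a constant times $e^{\operatorname{tr}ZS}$. Expanding the loss, unbiasedness becomes
$$E_{\Sigma_0}\Big[\big\{\operatorname{tr}[(\hat\Sigma Z)^2]+\operatorname{tr}(BZ)+b\big\}e^{\operatorname{tr}ZS}\Big]=0 .$$
The variable $(1+\|\hat\Sigma\|_F^2+|U|)e^{\operatorname{tr}ZS}$ is integrable for all small real $Z$. So the left side is holomorphic on the complex symmetric matrices with small real part. It therefore vanishes at all purely imaginary $Z$. Integrating against the Fourier transform of $\phi$ gives (6.5). ∎

**Proof of Theorem 2.** Fix $\Sigma_0\in\mathcal F$.

*Part (i).* Take $\phi=\chi\,e_{n+1}^2$ in (6.5), with $\chi$ smooth and compactly supported. Since $S$ has rank $n$, we have $e_{n+1}(S)=0$ and $\nabla e_{n+1}(S)=l_1\cdots l_n\,Q$. Thus $\phi$ and $\nabla\phi$ vanish at $S$, and (6.5) reduces to
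$$E_{\Sigma_0}\big[\chi(S)\,(l_1\cdots l_n)^2\,\|Q\hat\Sigma Q\|_F^2\big]=0.\tag{6.6}$$
As $\chi\ge0$ is arbitrary, $Q\hat\Sigma Q=0$ almost surely.

*Part (ii).* Suppose a URE exists. By (i) we may take $\psi_0=0$. Choose $l^0\in W_k$ near which $\psi$ is bounded and $|\psi_k-\psi_{k+1}|\ge\delta>0$. After moving $l^0$ slightly, we may assume that it has no other ties.

Let $g=l_k-l_{k+1}$, and let $y\in\mathbb R^{m-1}$ be $l$ with the pair $(l_k,l_{k+1})$ replaced by its mean. Take a smooth, nonzero $\chi\ge0$ supported close to $y(l^0)$. Let $\eta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For large $\tau$, set
$$\phi=\chi(y)h(g),\qquad h(g)=\eta\big(\tau^{-1}\log(1/g)\big),\quad h(0)=1.$$

We regard $\phi$ as a function of the $m$ largest eigenvalues of a symmetric matrix. If $p>n$, we multiply it by a smooth cutoff in the sum of squares of the other eigenvalues, with small support and equal to $1$ near zero. The result is smooth and compactly supported. Indeed, simple eigenvalues and power sums over isolated clusters are smooth, and $h$ is constant near $g=0$.

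We have $h'=-\eta'/(\tau g)$ and $h''=\eta'/(\tau g^2)+\eta''/(\tau g)^2$. Lemma 1 gives
$$\begin{aligned}\mathcal T_{\hat\Sigma}\phi&=\chi\big\{(\psi_k^2+\psi_{k+1}^2)h''+2\psi_k\psi_{k+1}h'/g\big\}+O(h+|h'|)\\
&=\chi\,(\psi_k-\psi_{k+1})^2\frac{\eta'}{\tau g^2}+O\Big(\frac{|\eta''|}{\tau^2g^2}+h+|h'|\Big).\end{aligned}$$
The implied constants do not depend on $\tau$, and all terms vanish unless $y\in\operatorname{supp}\chi$ and $g\le e^{-\tau}$.

On that set the density of $(y,g)$ lies between two positive multiples of $g$. Moreover,
$$\int\frac{\eta'}{\tau g^2}\,g\,dg=1,\qquad\int\frac{|\eta''|}{\tau^2g^2}\,g\,dg=O(1/\tau),\qquad\int(h+|h'|)\,g\,dg=O(e^{-\tau}).$$
So $E_{\Sigma_0}\mathcal T_{\hat\Sigma}\phi$ stays above a positive constant as $\tau\to\infty$.

The second term of (6.5) tends to zero, because $B$ is bounded on this set and $\nabla\phi=O(h+|h'|)$. The third tends to zero by dominated convergence. This contradicts (6.5).

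*Part (iii).* The proof of Lemma 4 applies equally to a difference of two losses. It gives (6.6) with $\|Q\hat\Sigma Q\|_F^2$ replaced by $(p-n)(\psi_0^2-\tilde\psi_0^2)$, where $\tilde\psi_0$ belongs to the second estimator. This is a function of $S$ and $\chi$ is arbitrary, so it vanishes almost surely. ∎

### 6.3. Proofs for Section 4

The construction rests on estimating the characteristic polynomial of a spiked matrix from few observations. The logarithmic coefficients used below are, up to normalization, the finite free cumulants of Arizmendi and Perales (2018).

**Lemma 5.** *Let $p\ge2r+1$. For each $i\le p$ there is a polynomial in $2r+1$ observations whose mean is $e_i(\Sigma)$ for every $\Sigma\in\mathcal S_r$.*

**Proof.** Put $j=2r+1$. Consider the power series
$$f(z)=\sum_{i\ge0}f_i\frac{z^i}{i!}=e^{yz}\prod_{h=1}^r(1-\alpha_hz),\qquad y,\alpha_h\in\mathbb C.$$
We first show that $f_i=\pi_i(f_1,\dots,f_j)$ for real polynomials $\pi_i$ depending only on $i$ and $r$.

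With $s_i=\sum_h\alpha_h^i$, we have $\log f=f_1z-\sum_{i\ge2}s_iz^i/i$. Take integers $b_0,\dots,b_r\ge2$. The sum of $\alpha_{h_0}^{b_0}\cdots\alpha_{h_r}^{b_r}$ over pairwise distinct indices is empty. Möbius inversion over the partitions $\mathcal P$ of $\{0,\dots,r\}$ therefore gives
$$0=\sum_{\mathcal P}\prod_{A\in\mathcal P}(-1)^{|A|-1}(|A|-1)!\;s_{b(A)},\qquad b(A)=\sum_{h\in A}b_h .$$
The one-block partition contributes $(-1)^rr!\,s_{b_0+\dots+b_r}$. Hence each $s_i$ with $i\ge2r+2$ is a polynomial in $s_2,\dots,s_{i-2}$, and by induction in $s_2,\dots,s_j$. These are polynomials in $f_1,\dots,f_j$, which proves the claim.

For an $N\times N$ symmetric matrix $A$, let $\bar e_i(A)=e_i(A)/\binom Ni$ be the average principal minor of order $i$. For $i\le N$,
$$\bar e_i(A+yI)=\sum_{h\le i}\binom ihy^{i-h}\bar e_h(A).\tag{6.7}$$
Let $\Sigma=\Gamma+yI\in\mathcal S_r$, and let $\Sigma_K,\Gamma_K$ be the principal submatrices on a set $K$ of $j$ coordinates. Apply the claim to $f(z)=e^{yz}\sum_{h\le r}\bar e_h(\Gamma_K)z^h/h!$. Since $\Gamma_K$ has rank at most $r$, equation (6.7) shows that $f_i=\bar e_i(\Sigma_K)$ for $i\le j$. Thus, for every $i$,
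$$\pi_i\big(\bar e_1(\Sigma_K),\dots,\bar e_j(\Sigma_K)\big)=\sum_{h\le \min(i,r)}\binom ihy^{i-h}\bar e_h(\Gamma_K).\tag{6.8}$$
The average of $\bar e_h(\Gamma_K)$ over $K$ is $\bar e_h(\Gamma)$. By (6.7), the average of (6.8) is therefore $\bar e_i(\Sigma)$ for $i\le p$.

It remains to estimate the left side of (6.8). It is a symmetric polynomial in the eigenvalues of $\Sigma_K$, hence a linear combination of zonal polynomials $C_\kappa(\Sigma_K)$ with $\kappa$ having at most $j$ parts. From $j$ observations we can form a Wishart matrix $W\sim W_j(j,\Sigma_K)$. It satisfies
$$EC_\kappa(W)=2^{|\kappa|}\prod_{h=1}^j\Big(\frac{j-h+1}2\Big)_{\kappa_h}C_\kappa(\Sigma_K),$$
where $(x)_k$ is the rising factorial (Muirhead, 1982, Theorem 7.2.7). The constant is positive, so each $C_\kappa(\Sigma_K)$ has a polynomial unbiased estimator. ∎

**Proof of Theorem 3.** *Part (i).* Write the adjugate as $\operatorname{adj}(I+s\Sigma)=\sum_{i=0}^{p-1}s^iA_i$. The matrix determinant lemma gives, for every vector $u$,
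$$u'A_iu=e_{i+1}(\Sigma+uu')-e_{i+1}(\Sigma).$$
If the $\xi_h$ are independent standard normals, the vectors $X_h+\xi_hu$ have covariance $\Sigma+uu'\in\mathcal S_{r+1}$. Apply Lemma 5 with $r+1$ in place of $r$ to both terms, and integrate out the $\xi_h$. Polarization in $u$ then gives matrices $\hat A_i$, polynomial in $2r+3$ observations, with $E_\Sigma\hat A_i=A_i$ on $\mathcal S_r$.

Compute copies $\hat A_i^{(1)}$ and $\hat A_i^{(2)}$ from two disjoint blocks of observations. Let $T$ be the sum of the squared norms of four further observations, so that $Ee^{-sT/2}=\det(I+s\Sigma)^{-2}$. Define
$$\hat\Theta=\int_0^\infty e^{-sT/2}\sum_{i,h=0}^{p-1}s^{i+h}\hat A_i^{(1)}\hat A_h^{(2)}\,ds=\sum_{i,h=0}^{p-1}(i+h)!\Big(\frac2T\Big)^{i+h+1}\hat A_i^{(1)}\hat A_h^{(2)}.$$
The variable $T$ is stochastically at least $\sigma^2\chi^2_{4p}$, and the largest power of $1/T$ is $2p-1$. By independence, $\hat\Theta$ has a finite $q$th moment when $q(2p-1)<2p$. Fubini's theorem now gives
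$$E\hat\Theta=\int_0^\infty\frac{\operatorname{adj}(I+s\Sigma)^2}{\det(I+s\Sigma)^2}\,ds=\int_0^\infty(I+s\Sigma)^{-2}ds=\Sigma^{-1}.$$

*Part (ii).* Compute independent copies $\hat\Theta_1,\hat\Theta_2$ from the unused observations, and put
$$U=\frac1p\operatorname{tr}\big[(\hat\Sigma\hat\Theta_1-I)(\hat\Sigma\hat\Theta_2-I)\big].$$
Independence gives the stated moments and $E[U\mid\hat\Sigma]=L(\hat\Sigma,\Sigma)$. ∎

**Proof of Theorem 4.** For $t>-1$ and $|v|=1$, let $\Sigma_{t,v}=(I+tvv')^{-1}$. The spike $\gamma$ corresponds to $t=-\gamma/(1+\gamma)<0$. We continue the unbiasedness relation to $t>0$, outside the spiked model, and compare the growth of its two sides as $t\to\infty$.

Suppose $U$ is a URE on $\mathcal F_J$. For each $v$ and all $t$ in an open interval,
$$R(\hat\Sigma,\Sigma_{t,v})=(1+t)^{n/2}E_I\big[Ue^{-t|Xv|^2/2}\big].\tag{6.9}$$
Fix $t_0$ in this interval. Both $|U|$ and $\|\hat\Sigma\|_F^2$ are integrable at $\Sigma_{t_0,v}$, and the loss is a quadratic polynomial in $t$. Hence both sides of (6.9) are finite and analytic on $(t_0,\infty)$. So $E_I|U|<\infty$, and (6.9) holds for all $t>0$. Averaging over $v$ gives
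$$\bar R(t):=\int R(\hat\Sigma,\Sigma_{t,v})\,dv=E_I[U\Lambda_t],\qquad\Lambda_t=(1+t)^{n/2}\int e^{-t|Xv|^2/2}dv.\tag{6.10}$$

We first bound $\bar R(t)$ from below. Since
$$pL=\|\Theta^{1/2}\hat\Sigma\Theta^{1/2}-I\|_F^2\ge\big((1+t)v'\hat\Sigma v-1\big)^2,$$
we have
$$\frac{p\bar R(t)}{(1+t)^2}\ge E_I\Big[(1+t)^{n/2}\int e^{-t|Xv|^2/2}\Big(v'\hat\Sigma v-\frac1{1+t}\Big)^2dv\Big].$$
Fix $X$ of rank $n$, and let $d=p-n$. Write $v=y+\sqrt{1-|y|^2}\,z$, with $y$ in the row space of $X$. Then $z$ is uniform on the unit sphere of $\ker X$ and independent of $y$. The density of $y$ is $c_0(1-|y|^2)^{d/2-1}$ on the unit ball, with $c_0>0$.

Substitute $y=x/\sqrt t$. By Fatou's lemma, the lower limit of the quantity inside the expectation is at least
$$c_0\int e^{-|Xx|^2/2}dx\int(z'\hat\Sigma z)^2dz,$$
where $x$ ranges over the row space. This is positive whenever $Q\hat\Sigma Q\ne0$. A second use of Fatou's lemma gives
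$$\liminf_{t\to\infty}t^{-2}\bar R(t)>0.\tag{6.11}$$

We next bound $\Lambda_t$. For $\xi\sim N_p(0,I)$, the length and direction of $\xi$ are independent, so
$$\det(I+tXX')^{-1/2}=E_\xi e^{-t|X\xi|^2/2}\ge P(|\xi|\le1)\int e^{-t|Xv|^2/2}dv .$$
Hence $\Lambda_t\le C\prod_{k\le n}(t^{-1}+nl_k)^{-1/2}$ for $t\ge1$. In particular $t^{-2}\Lambda_t\to0$ almost surely. Bounding each of the last $\min(n,4)$ factors by $t^{1/2}$ gives
$$t^{-2}\Lambda_t\le C\Lambda^*,\qquad\Lambda^*=\prod_{k\le n-4}l_k^{-1/2},$$
where an empty product is $1$. If $|U|\Lambda^*$ were integrable, dominated convergence in (6.10) would contradict (6.11). Therefore
$$E_I\big[|U|\Lambda^*\big]=\infty.\tag{6.12}$$
For $n\le4$ this contradicts $E_I|U|<\infty$, so no URE exists.

Now let $n\ge5$, $q>q^*$ and $1/s=1-1/q$. Write the eigenvalues in increasing order as $x_j=l_{n+1-j}$, and bound each difference in $w$ by its larger term. Then
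$$E_I(\Lambda^*)^s\le C\int_{0<x_1<\dots<x_n}e^{-nx_n/2}\prod_jx_j^{b_j-1}dx,\qquad b_j=\frac{d-1}2+j-\frac s2\mathbf 1[j\ge5].$$
Integrating successively in $x_1,x_2,\dots$ shows that the integral is finite if all partial sums of the $b_j$ are positive. These sums are
$$b_1+\dots+b_k=\tfrac12\{k(d+k)-s(k-4)_+\},$$
and they are positive by (4.1), since $1/s>1-1/q^*$. Hölder's inequality and (6.12) now give $E_I|U|^q=\infty$.

Finally, $dP_I/dP_\Sigma\le|\Sigma|^{n/2}$ when $\Sigma\ge I$. Hence $E_\Sigma|U|^q=\infty$ as well. ∎

**Proof of Proposition 2.** Write $\Theta=I+tvv'$, with $-1<t<0$. The matrix $\Theta^{1/2}S\Theta^{1/2}-I$ has mean zero and expected squared norm $p(p+1)/n$. Hence
$$pR(\alpha S+\beta I,\Sigma)=\alpha^2\frac{p(p+1)}n+\|(\alpha+\beta-1)I+\beta tvv'\|_F^2 .$$
This is a known polynomial in $t$ of degree at most two, so it suffices to estimate $t$ and $t^2$.

Let $k$ attain the maximum in (4.1), and put $N=p-n+k$. Let the columns of a $p\times N$ matrix $K$, chosen as a function of $X_{k+1},\dots,X_n$, be an orthonormal basis of the orthogonal complement of those observations. The matrix $K'\Sigma K$ has eigenvalues $\lambda,1,\dots,1$ for some $\lambda\ge1$.

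The matrix $\Pi=\Sigma^{1/2}K(K'\Sigma K)^{-1}K'\Sigma^{1/2}$ is the projector onto the orthogonal complement of the standard normal vectors $\Theta^{1/2}X_h$, $h>k$. It is therefore a uniformly distributed projector of rank $N$. From $\operatorname{tr}(K'\Sigma K)^{-1}=\operatorname{tr}(\Theta\Pi)$ we get $\lambda^{-1}-1=t\,v'\Pi v$. Hence
$$E(\lambda^{-1}-1)=\frac Np\,t,\qquad E(\lambda^{-1}-1)^2=\frac{N(N+2)}{p(p+2)}\,t^2.\tag{6.13}$$

Let $T=\sum_{h\le k}|K'X_h|^2$. Given $K$, it is distributed as an independent sum $\lambda\chi^2_k+\chi^2_{k(N-1)}$. For $j=1,2$, define
$$g_j=\frac1{\mathrm B(j,k/2-j)}\int_0^\infty u^{j-1}(1+u)^{k(N-1)/2}e^{-uT/2}\,du,$$
where $\mathrm B$ is the beta function. Since $k\ge5$, Tonelli's theorem gives
$$E[g_j\mid K]=\frac1{\mathrm B(j,k/2-j)}\int_0^\infty u^{j-1}(1+\lambda u)^{-k/2}du=\lambda^{-j}.$$
By (6.13), known multiples of $g_1-1$ and $g_2-2g_1+1$ are unbiased for $t$ and $t^2$.

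Finally, $g_j\le C(1+T^{-2-k(N-1)/2})$, and $T$ is stochastically at least $\chi^2_{kN}$. So $g_j$ has a finite $q$th moment when $q\{4+k(N-1)\}<kN$. This is the condition $q<q^*$. ∎

## References

Arizmendi, O. and Perales, D. (2018). Cumulants for finite free convolution. *J. Combin. Theory Ser. A* 155, 244–266.

Barankin, E. W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* 20, 477–501.

Breiding, P., Kozhasov, K. and Lerario, A. (2018). On the geometry of the set of symmetric matrices with repeated eigenvalues. arXiv:1807.04530.

Chételat, D. and Wells, M. T. (2014). Noise estimation in the spiked covariance model. arXiv:1408.6440.

Chételat, D. and Wells, M. T. (2015). Improved second order estimation in the singular multivariate normal model. arXiv:1509.02451.

Eldan, R. (2011). An efficiency upper bound for inverse covariance estimation. arXiv:1112.0669.

Haff, L. R. (1979). An identity for the Wishart distribution with applications. *J. Multivariate Anal.* 9, 531–544.

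Haff, L. R. (1980). Empirical Bayes estimation of the multivariate normal covariance matrix. *Ann. Statist.* 8, 586–597.

Hansen, N. R. (2017). A comment on Stein's unbiased risk estimate for reduced rank estimators. arXiv:1708.09657.

Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* 29, 295–327.

Konno, Y. (2009). Shrinkage estimators for large covariance matrices in multivariate real and complex normal distributions under an invariant quadratic loss. *J. Multivariate Anal.* 100, 2237–2253.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley, New York.

Mukherjee, A., Chen, K., Wang, N. and Zhu, J. (2015). On the degrees of freedom of reduced-rank estimators in multivariate regression. *Biometrika* 102, 457–477.

Sheena, Y. (1995). Unbiased estimator of risk for an orthogonally invariant estimator of a covariance matrix. *J. Japan Statist. Soc.* 25, 35–48.

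Stein, C. (1986). Lectures on the theory of estimation of many parameters. *J. Soviet Math.* 34, 1373–1403.

Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statist. Sinica* 25, 1265–1296.

Tipping, M. E. and Bishop, C. M. (1999). Probabilistic principal component analysis. *J. R. Stat. Soc. Ser. B* 61, 611–622.
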